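\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\price}{\mathsf{P}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\hid}{\mathsf{h}_N}
\newcommand{\risk}{\mathcal{R}_N}
\newcommand{\Qh}{\widehat Q_N}

\begin{document}
\title{Fourier estimation of quadratic jumps: Exact exponential rates for gamma and variance gamma processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
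Espinosa Gonz\'alez and Trevi\~no-Aguilar proved that the Bohr convolution of Malliavin and Mancino recovers the Fourier coefficients of the quadratic variation, jumps included, at a polynomial rate. We determine how far this can be improved by an arbitrary function of the first $N$ Fourier coefficients of the price, known exactly, when the price is a L\'evy process of CGMY type.

For a gamma or variance gamma process of total activity $\theta$, without diffusion, the best almost sure error is $e^{-N/\theta+o(N)}$. Jumps exponentially larger than this level can be recovered, and jumps exponentially smaller are asymptotically independent of the data. For the gamma process we also find the best $p$-th moment of the error, for every $p>0$, up to a power of $N$. Its exponential rate stops improving at $p=1/3$, and the least mean square error is
\[
\left(\frac{\Gamma(\theta+\frac13)\,\Gamma(\theta+\frac23)}{\Gamma(\theta)\,\Gamma(\theta+1)}\right)^{N}N^{O(1)},
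\]
against order $1/N$ for the Bohr convolution. With a diffusion part, or with jumps of positive index, only polynomial rates are possible, and we identify their exponent.
\end{abstract}

\section{Introduction}
This paper is about the limits of Fourier methods for the jumps of a price process. The estimator of Malliavin and Mancino \cite{MM} is a quadratic expression in about $N$ Fourier coefficients of the price. Espinosa Gonz\'alez and Trevi\~no-Aguilar \cite[Section 7]{ET} show, under integrability conditions, that in the presence of jumps its almost sure limit contains the Fourier coefficients of the squared jumps. Their rate is $N^{-l}$ for an exponent $l<1/3$, and they deduce that the squared jumps can be recovered path by path. Our objective is to find the best accuracy that any function of the same coefficients can reach. We do this for the L\'evy models of Carr, Geman, Madan and Yor \cite{CGMY}, a work cited in \cite{ET} as motivation. All our lower bounds allow the estimator to know the law of the price.

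We first consider gamma and variance gamma processes. They have infinitely many jumps, about $\theta\log(1/x)$ of which exceed $x$ in size. The almost sure error of the Bohr convolution is never $o(1/N)$. We construct an estimator with almost sure error $e^{-N/\theta+o(N)}$, and we prove that no estimator has a better exponent on any event of positive probability, even along a subsequence. Thus $N$ coefficients reveal the largest $(1+o(1))N$ jumps and no more.

We then turn to moments of the error, which are governed by rare paths. For the gamma process the problem is exactly solvable. With
\begin{equation}\label{eq:Lambda}
\Lambda(s):=\frac{\Gamma(\theta+s)\,\Gamma(\theta+1-s)}{\Gamma(\theta)\,\Gamma(\theta+1)},
\end{equation}
the least $p$-th moment of the error is $\Lambda(p\wedge\frac13)^NN^{O(1)}$. The transition at $p=1/3$ comes from pairs of large jumps at nearly the same time. We also give a closed formula for the estimator with least mean square error.

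Jump-robust Fourier estimators were studied in \cite{CT}, and lower bounds for integrated volatility from increments of a process with jumps were proved in \cite{JR}. The closest earlier work on our question is the theory of super-resolution, which recovers finitely many atoms from noisy Fourier coefficients under separation or clustering conditions; see \cite{CF,Mo,BGY}. Here the atoms are dense, there is no noise, and the accuracy is limited by the small jumps themselves. We are not aware of earlier exact rates in this setting.

Several ideas are borrowed. Testing against polynomials that vanish at the atoms goes back to Prony. That the masses of two atoms at distance $d$ are sensitive to noise by a factor $d^{-3}$ is a case of the results of \cite{BGY}. The solvability of the gamma process comes from the high temperature limit of a theorem of Killip and Nenciu \cite{KN}. We do not claim this limit as new; for its counterpart on the line see \cite{NTT}. Fractional moments are a standard tool for Anderson localization \cite{AM}, and localization for random Verblunsky coefficients is treated in \cite[Chapter 12]{Si}.

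The exponential rates need a price without diffusion and exponentially accurate coefficients. The moment exponents are obtained only for jumps of one sign, and we do not determine the powers of $N$ that accompany them.

Section~\ref{sec:model} fixes the model and Section~\ref{sec:prelim} collects preliminaries. Section~\ref{sec:bohr} computes the error of the Bohr convolution. Section~\ref{sec:as} contains the almost sure results, Theorems~\ref{thm:asupper} and~\ref{thm:aslower}. Section~\ref{sec:gamma} contains the result on moments, Theorem~\ref{thm:risk}. Section~\ref{sec:poly} treats the polynomial regime. Two auxiliary estimations are proved in the appendix.

\section{The model}\label{sec:model}
Time runs over $[-\pi,\pi]$, which we identify with the unit circle $\T$ through $z=e^{\imath t}$. Normalized arc length is denoted by $m$. The logarithmic price is
\[
\price=\sigma W+J,
\]
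where $\sigma\ge0$ is a constant, $W$ is a Brownian motion, and $J$ is an independent purely discontinuous L\'evy martingale. The sizes and positions $(x_i,z_i)$ of the jumps form a Poisson process with intensity $\Pi\otimes m$, where
\[
\Pi(dx)=\frac{\theta_+e^{-b_+x}1_{\{x>0\}}+\theta_-e^{-b_-|x|}1_{\{x<0\}}}{|x|^{1+Y}}\,dx .
\]
Here $Y\in[0,2)$, $\theta_+,b_+,b_->0$ and $\theta_-\ge0$. We put $\theta:=\theta_++\theta_-$. The jumps are numbered so that $|x_1|>|x_2|>\cdots$. The $z_i$ are then independent and uniform, and independent of the sizes.

Our main results concern two particular cases.

\begin{assumption}\label{ass:vg}
$\sigma=0$ and $Y=0$.
\end{assumption}

\begin{assumption}\label{ass:g}
$\sigma=0$, $Y=0$, $\theta_-=0$ and $b_+=1$.
\end{assumption}

Assumption~\ref{ass:vg} includes the compensated variance gamma process \cite{MCC}, for which $\theta_+=\theta_-$. Assumption~\ref{ass:g} gives the compensated gamma process, and $b_+=1$ only fixes the unit.

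Let $c_l(\price):=\int_{-\pi}^{\pi}e^{-\imath lt}\,d\price_t$. This is $2\pi\mathcal F[d\price](l)$ in the notation of \cite{ET}. Since $c_{-l}=\overline{c_l}$, the coefficients of order at most $N$ are described by $\bc:=(c_0,\dots,c_N)\in\mathbb R\times\mathbb C^N$. We call $\bc(\price)$ the \textbf{data}. We fix $q\in\mathbb Z$, and the quantity to be estimated is
\[
Q=Q(\price):=\sum_{t}e^{-\imath qt}\,\Delta\price_t^2=\sum_i x_i^2z_i^{-q}.
\]

\begin{definition}
An \textbf{$N$-estimator} $\Qh$ is a Borel function of $\bc(\price)$. It may depend on the parameters of the model. For $p>0$ we let
\[
\risk(p):=\inf_{\Qh}\E|\Qh-Q|^p .
\]
\end{definition}

\section{Preliminaries}\label{sec:prelim}
The letter $C$ denotes positive constants that may change from line to line. They may depend on the model, on $q$ and on fixed exponents, but not on $N$. Unless stated otherwise, $N$ is large. We write $\|f\|$ for the supremum norm on $\T$. By Bernstein's inequality, $\|f'\|\le n\|f\|$ for an algebraic or trigonometric polynomial of degree $n$. In the algebraic case it follows that $|f(z)-f(\zeta)|\le n\|f\|\,|z-\zeta|$ on $\T$.

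For a finite real measure $\xi$ on $\T$ we put $c_l(\xi):=\int z^{-l}d\xi$ and $Q(\xi):=\sum_z\xi(\{z\})^2z^{-q}$. If $\sigma=0$ and $Y<1$, the \textbf{jump measure}
\[
\gamma:=\sum_i x_i\delta_{z_i}
\]
is finite. Then $\bc(\price)$ and $\bc(\gamma)$ differ only by the known constant $\int x\,\Pi(dx)$ in the coordinate $c_0$, and we identify $\price$ with $\gamma$.

We use the \textbf{Mecke formula} \cite[Chapter 4]{LP}. It says that for measurable $\Phi\ge0$, the expected sum of $\Phi(\text{tuple},\text{remaining jumps})$ over ordered $k$-tuples of distinct jumps equals the integral of $\E\,\Phi(\text{tuple},\text{all jumps})$ over deterministic tuples against $(\Pi\otimes m)^{\otimes k}$.

Let $\Omega_0$ be the set of paths with no jump in $(2,\infty)$. For $\xi=\sum_{j\le k}y_j\delta_{\zeta_j}$, let $\price\oplus\xi$ be the path $\price$ with these $k$ jumps added. Keeping only the paths with exactly $k$ jumps in $(2,\infty)$, we obtain for every measurable set $E$ of paths
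\begin{equation}\label{eq:mecke}
\PP(\price\in E)\ge\frac1{k!}\int_{y_1,\dots,y_k>2}\PP(\price\oplus\xi\in E,\ \price\in\Omega_0)\prod_{j\le k}\Pi(dy_j)\,m(d\zeta_j).
\end{equation}

The next definition measures how well a perturbation can be hidden in the data.

\begin{definition}\label{def:hide}
Let $\nu$ be a real measure supported on a finite set. Consider the measures $\mathsf M$ on pairs of paths $(\price,\tilde\price)$ such that both marginals are dominated by the restriction to $\Omega_0$ of the law of the price, and $\bc(\tilde\price)=\bc(\price)+\bc(\nu)$ holds $\mathsf M$-almost everywhere. We denote by $\hid(\nu)$ the supremum of their total masses.
\end{definition}

\begin{lemma}\label{lem:onejump}
For $u\in(0,1]$ and every $N$-estimator,
\[
\PP\big(|\Qh-Q|\ge u/4\big)\ge C^{-1}\inf_{z\in\T}\hid(u\delta_z),
\]
where $C$ does not depend on $u$.
\end{lemma}
\begin{proof}
Let $E$ be the set of paths with error at least $u/4$, and $H(x,z):=\PP(\price\oplus x\delta_z\in E,\ \price\in\Omega_0)$. The density of $\Pi$ is bounded below on $[3,5]$, so \eqref{eq:mecke} gives
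\[
\PP(\price\in E)\ge C^{-1}\int_\T\int_3^4\big(H(x+u,z)+H(x,z)\big)\,dx\,m(dz).
\]
Fix $z$ and a measure $\mathsf M$ as in Definition~\ref{def:hide} for $\nu=u\delta_z$. For $\mathsf M$-almost every pair, the paths $\price\oplus(x+u)\delta_z$ and $\tilde\price\oplus x\delta_z$ have the same data. Their values of $Q$ differ by $2xuz^{-q}$ plus a term that does not depend on $x$. This difference has modulus at least $u/2$ for all $x$ outside an interval of length $1/2$, and then one of the two paths lies in $E$. Hence the inner integral is at least half the mass of $\mathsf M$.
\end{proof}

\section{The Bohr convolution}\label{sec:bohr}
Let $\tilde D_N(t):=(2N+1)^{-1}\sum_{|l|\le N}e^{\imath lt}$ be the rescaled Dirichlet kernel. By It\^o's product formula, the error of the Bohr convolution is
\begin{equation}\label{eq:bohr}
\begin{split}
\mathcal E_N&:=\frac1{2N+1}\sum_{|l|\le N}c_l(\price)c_{q-l}(\price)-2\pi\sigma^21_{\{q=0\}}-Q\\
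&\phantom{:}=\int_{-\pi}^{\pi}\int_{-\pi}^{t-}\tilde D_N(t-s)\big(e^{-\imath qs}+e^{-\imath qt}\big)\,d\price_s\,d\price_t .
\end{split}
\end{equation}

\begin{proposition}\label{prop:bohr}
Let $v:=2\pi\sigma^2+\int x^2\Pi(dx)$. For $N\ge|q|$,
\[
\E|\mathcal E_N|^2=v^2\,\frac{4N+2-|q|}{(2N+1)^2}.
\]
If $\sigma=0$ and $Y<1$, then $\limsup_N N|\mathcal E_N|>0$ almost surely.
\end{proposition}
\begin{proof}
It\^o's isometry gives $\E|\mathcal E_N|^2=v^2\int\tilde D_N(t)^2(1+\cos qt)\,dm$, which is the first formula. In the second case, for $N>|q|$,
\[
(2N+1)\mathcal E_N-(2N-1)\mathcal E_{N-1}=\sum_{i\ne k}x_ix_k\big(z_i^{-q}+z_k^{-q}\big)(z_i/z_k)^{-N}.
\]
The right side is even in $N$. It is the sequence of Fourier coefficients of a discrete measure, which is nonzero because the points $z_i/z_k$ are almost surely distinct. By Wiener's lemma it does not tend to zero.
\end{proof}

\section{Almost sure recovery of the jumps}\label{sec:as}
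In this section Assumption~\ref{ass:vg} holds. We have $\Pi(|x|>e^{-y})=\theta y+O(1)$ as $y\to\infty$. The strong law for the Poisson process therefore gives, almost surely,
\begin{equation}\label{eq:sizes}
|x_N|=e^{-N/\theta+o(N)},\qquad r_N:=\sum_{i>N}|x_i|=e^{-N/\theta+o(N)}.
\end{equation}

\subsection{A key estimation: Stability on regular configurations}
Put $L:=\exp(N^{2/3})$, so that $L\ge2N+2$. For $n\in\{N,N+1\}$, we call an $n$-tuple $(\zeta_i)$ of points of $\T$ \textbf{regular} if $V(z):=\prod_i(z-\zeta_i)$ satisfies
\[
\|V\|\le L\qquad\text{and}\qquad|V'(\zeta_i)|\ge L^{-1}\ \text{ for all } i.
\]
Independent uniform points fail to be regular with a probability that is summable in $N$; see Lemma~\ref{lem:regular}. By Bernstein's inequality, the Lagrange polynomials $\ell_i(z):=V(z)/\big((z-\zeta_i)V'(\zeta_i)\big)$ of a regular tuple satisfy
\begin{equation}\label{eq:lagrange}
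\|\ell_i\|\le L^3,\qquad|\ell_i(z)-\ell_i(\zeta)|\le L^4|z-\zeta|\quad\text{on }\T .
\end{equation}
In particular $|\zeta_i-\zeta_k|\ge L^{-4}$ for $i\neq k$.

\begin{lemma}\label{lem:stable}
Let $\xi=\sum_{i\le N}y_i\delta_{\zeta_i}$ and $\tilde\xi=\sum_{j\le N}\tilde y_j\delta_{\tilde\zeta_j}$ be real measures on regular $N$-tuples, with $|c_l(\xi-\tilde\xi)|\le\epsilon$ for $|l|\le N$. After renumbering the atoms of $\tilde\xi$,
\[
|y_i-\tilde y_i|+|y_i|\,|\zeta_i-\tilde\zeta_i|\le16\,\epsilon L^{11},\qquad i\le N.
\]
\end{lemma}
\begin{proof}
For a trigonometric polynomial $g$ of degree at most $N$ we have $|\int g\,d(\xi-\tilde\xi)|\le\epsilon L\|g\|$. The choice $g=\ell_i\overline{\tilde V}$ gives $|y_i\tilde V(\zeta_i)|\le\epsilon L^5$. Let $\tilde\zeta_j$ be a point of the second tuple nearest to $\zeta_i$. The expansion $1/\tilde V(z)=\sum_k\big(\tilde V'(\tilde\zeta_k)(z-\tilde\zeta_k)\big)^{-1}$ shows that $|\zeta_i-\tilde\zeta_j|\le L^2|\tilde V(\zeta_i)|$. Hence
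\[
|y_i|\,|\zeta_i-\tilde\zeta_j|\le\epsilon L^7 .
\]

Call an atom heavy if its mass exceeds $4\epsilon L^{11}$ in modulus. If $y_i$ is heavy, then $|\zeta_i-\tilde\zeta_j|<L^{-4}/4$. By \eqref{eq:lagrange}, the numbers $A:=\overline{\tilde\ell_j(\zeta_i)}$ and $B:=\ell_i(\tilde\zeta_j)$ are within $\epsilon L^{11}/|y_i|<1/4$ of $1$. The choice $g=\ell_i\overline{\tilde\ell_j}$ gives $|y_iA-\tilde y_jB|\le\epsilon L^7$. Therefore
\[
|y_i-\tilde y_j|\le\tfrac43\big(\epsilon L^7+|y_i|\,|A-B|\big)\le4\epsilon L^{11}.
\]
The same argument applies to the heavy atoms of $\tilde\xi$. Both tuples are $L^{-4}$-separated, so the pairs obtained form a partial matching, and they satisfy the claimed bound. The remaining atoms are not heavy and can be paired arbitrarily.
\end{proof}

\subsection{Convergence of jumps and coefficients}
Fix a sequence that is dense, in masses and positions, among the real measures on regular $N$-tuples. Given $\tilde\bc\in\mathbb R\times\mathbb C^N$, let $\hat\gamma_N$ be the first member $\xi$ of this sequence for which $\max_{0\le l\le N}|c_l(\xi)-\tilde c_l|$ is within $e^{-N^2}$ of its infimum. This is a Borel function of $\tilde\bc$ that does not involve $\Pi$.

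\begin{theorem}\label{thm:asupper}
Let Assumption~\ref{ass:vg} hold. Almost surely, whenever $\max_{0\le l\le N}|\tilde c_l-c_l(\gamma)|\le\epsilon_N$, the atoms $(\hat x_i,\hat z_i)$ of $\hat\gamma_N$ can be numbered so that
\begin{equation}\label{eq:atoms}
\max_{i\le N}\big(|\hat x_i-x_i|+|x_i|\,|\hat z_i-z_i|\big)\le\big(\epsilon_N+e^{-N/\theta}\big)e^{o(N)}.
\end{equation}
In particular, with exact data,
\[
\limsup_{N\to\infty}\frac1N\log|Q(\hat\gamma_N)-Q|\le-\frac1\theta\qquad\text{a.s.}
\]
\end{theorem}
\begin{proof}
By the Borel--Cantelli lemma, $(z_1,\dots,z_N)$ is eventually regular. The coefficients of $\xi:=\sum_{i\le N}x_i\delta_{z_i}$ are within $\epsilon_N+r_N$ of $\tilde\bc$. So Lemma~\ref{lem:stable} applies to $\xi$ and $\hat\gamma_N$ with $\epsilon=2(\epsilon_N+r_N)+e^{-N^2}$, and \eqref{eq:atoms} follows from \eqref{eq:sizes}. For the last claim use
\[
|Q(\hat\gamma_N)-Q|\le\sum_{i\le N}\big(|\hat x_i^2-x_i^2|+|q|\,x_i^2\,|\hat z_i-z_i|\big)+r_N^2 .\qedhere
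\]
\end{proof}

\begin{remark}
With exact data and $\eta\in(0,1)$, the largest $(1-\eta)N$ jumps are recovered with exponentially small error in position and exponentially small relative error in size. Under discrete observation with mesh $\rho$, Riemann sums give the coefficients of $\gamma$ up to $\epsilon_N=N\rho\sum_i|x_i|$. Hence $N=\lceil\theta\log(1/\rho)\rceil$ coefficients already give $Q$ with error at most $\rho^{1-o(1)}$.
\end{remark}

\subsection{A lower bound for every estimator}
The next theorem shows that neither the exponent nor the number of recovered jumps can be improved.

\begin{theorem}\label{thm:aslower}
Let Assumption~\ref{ass:vg} hold.
\begin{enumerate}
\item[(a)] Every sequence of $N$-estimators satisfies
\[
\liminf_{N\to\infty}\frac1N\log|\Qh-Q|\ge-\frac1\theta\qquad\text{a.s.}
\]
\item[(b)] Let $\eta>0$, and let $\gamma^\flat_N$ be the part of $\gamma$ formed by the jumps with $|x_i|\le e^{-(1+\eta)N/\theta}$. The total variation distance between the law of $(\bc(\gamma),\gamma_N^\flat)$ and the product of its marginals tends to zero.
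\end{enumerate}
\end{theorem}
\begin{proof}
Fix $\eta>0$ and put
\[
\kappa:=e^{-\eta N/\theta},\qquad a:=\kappa^4e^{-N/\theta},\qquad r:=\kappa a,\qquad r_*:=\kappa r .
\]
We cut the sample space into small boxes on which the data and one component of $Q$ are, after an affine change of variables, almost uniform on a cube.

\emph{Step 1: The boxes.} The sets $B:=\{a<|x|\le\kappa^3\}$ and $B_*:=\{\kappa<|x|\le1\}$ have $\Pi$-measure $(1+\eta)N+O(1)$ and $\eta N+O(1)$. Outside an event of exponentially small probability there are at least $N+1$ jumps with size in $B$ and at least one with size in $B_*$. Given their numbers, and listed in random order, the jumps in each set are independent and identically distributed. Let $(y_i,s_i)$, $0\le i\le N$, be the sizes and times of the first $N+1$ in $B$, and let $(y_*,s_*)$ be the first in $B_*$. We condition on all other jumps and on $s_0$ and $s_*$. This leaves $2N+2$ real variables.

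Cut each component of $B$ into intervals of length $r$. For each such interval, with left endpoint $\bar y$, cut $[-\pi,\pi]$ into intervals of length $r/|\bar y|\le\kappa$. Cut $B_*$ into intervals of length $r_*$. Products of these pieces divide the range of the $2N+2$ variables into boxes, up to a leftover of probability $O(N\kappa)$. On each box the density varies by a factor $1+O(N\kappa)$. We discard the boxes in which $(e^{\imath s_i})_{0\le i\le N}$ is nowhere regular. By Lemma~\ref{lem:regular}, the total probability discarded so far is summable in $N$.

In a remaining box choose a regular point, marked by a superscript $0$, and write
\[
y_i=y_i^0+ru_i,\qquad s_i=s_i^0+\frac{r\,u_{N+i}}{\bar y_i}\quad(i\ge1),\qquad y_*=y_*^0+r_*u_{2N+1}.
\]
Then $u$ ranges over a unit cube $\mathcal U\subset\mathbb R^{2N+2}$ that contains $0$. Let $\gamma_u$ be the corresponding jump measure and $Q_u$ the sum of $x^2z^{-q}$ over its jumps.

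\emph{Step 2: Coordinates for the data.} Let $\ell_0,\dots,\ell_N$ be the Lagrange polynomials of the points $\zeta_i:=e^{\imath s_i^0}$, viewed as functions of $t$. For $i\ge1$, the number $\beta_i:=\frac{d}{dt}\ell_0(s_i^0)$ satisfies
\[
|\beta_i|=\frac{|V'(\zeta_i)|}{|\zeta_i-\zeta_0|\,|V'(\zeta_0)|}\ge L^{-3}.
\]
Define real trigonometric polynomials of degree at most $N$ by
\[
g_0:=|\ell_0|^2,\qquad g_{N+i}:=\Re\big(\overline{\ell_i}\,\ell_0/\beta_i\big),\qquad g_i:=|\ell_i|^2-(|\ell_i|^2)'(s_i^0)\,g_{N+i},
\]
for $1\le i\le N$. They satisfy $g_j(s_i^0)=1_{\{j=i\}}$ for $i\ge0$ and $g_j'(s_i^0)=1_{\{j=N+i\}}$ for $i\ge1$. So they form a basis of the real trigonometric polynomials of degree at most $N$. By \eqref{eq:lagrange} and Bernstein's inequality, they and their first two derivatives are bounded by $L^{19}$. Put
\[
F_j(u):=\frac1r\int g_j\,d(\gamma_u-\gamma_0)\quad(0\le j\le2N),\qquad
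F_{2N+1}(u):=\frac{\Re\big(e^{\imath qs_*}(Q_u-Q_0)\big)}{2y_*^0r_*}.
\]
The data are a bijective affine function of $(F_0,\dots,F_{2N})$.

For $j\le2N$, the derivatives of $F_j$ in $u_i$, $u_{N+i}$ and $u_{2N+1}$ are
\[
g_j(s_i),\qquad(y_i/\bar y_i)\,g_j'(s_i),\qquad\kappa\,g_j(s_*).
\]
Here $|s_i-s_i^0|\le\kappa$ and $|y_i/\bar y_i-1|\le\kappa$. The derivative of $F_{2N+1}$ in $u_{2N+1}$ is $y_*/y_*^0=1+O(\kappa)$. Its other derivatives are $O(\kappa^3r/(\kappa r_*))=O(\kappa)$. Thus all entries of $DF-I$ are $O(\kappa L^{19})$, and $DF-I$ has norm at most $N^{-2}$ as an operator on $\ell^\infty$.

It follows that $F$ is injective on $\mathcal U$, that $|F(u)-u|_\infty\le N^{-2}$, and that $|\det DF|\ge1-O(1/N)$. Given the box, the vector $F(u)$ therefore has a density bounded by $1+O(1/N)$ and supported in a cube of side $1+2N^{-2}$. This cube has volume $1+O(1/N)$.

\emph{Step 3: Proof of (a).} If $|\Qh-Q|\le\kappa^2r_*$, then $F_{2N+1}$ lies in an interval of length $\kappa$ determined by $(F_0,\dots,F_{2N})$. By Step 2 this has conditional probability at most $2\kappa$. Now $\kappa^2r_*=e^{-(1+8\eta)N/\theta}$. By the Borel--Cantelli lemma, the error almost surely exceeds this number for all large $N$. Let $\eta\to0$ along a sequence.

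\emph{Step 4: Proof of (b).} We prove the claim with $7\eta$ in place of $\eta$. Then $\gamma^\flat_N$ consists of the jumps with $|x_i|\le\kappa^2r$, on which we have conditioned. Its total variation has mean at most $\theta\kappa^2r$, so it is at most $\kappa r$ with probability tending to one. In that case, removing $\gamma_N^\flat$ from the data translates $(F_0,\dots,F_{2N})$ by at most $\kappa L^{19}\le N^{-2}$ in each coordinate.

By Step 2, the law of this vector is within $O(1/N)$ in total variation of the uniform law on a cube of side $1+2N^{-2}$. Hence it is within $O(1/N)$ of its translate. So the distance between the laws of $(\bc(\gamma),\gamma_N^\flat)$ and $(\bc(\gamma-\gamma^\flat_N),\gamma_N^\flat)$ tends to zero. The second pair has independent components.
\end{proof}

\section{Case study: Moments of the error for the gamma process}\label{sec:gamma}
In this section Assumption~\ref{ass:g} holds, so $\gamma$ is a positive measure. Its mass $S:=c_0(\gamma)$ has the gamma distribution of shape $\theta$ and is independent of $\gamma/S$. Recall the function $\Lambda$ in \eqref{eq:Lambda}.

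\begin{theorem}\label{thm:risk}
Let Assumption~\ref{ass:g} hold and let $p>0$. For all large $N$,
\[
N^{-C}\Lambda\big(p\wedge\tfrac13\big)^N\le\risk(p)\le CN^4\,\Lambda\big(p\wedge\tfrac13\big)^N .
\]
One estimator satisfies the upper bound for all $p$: its real and imaginary parts are conditional medians of those of $Q$ given the data.
\end{theorem}

The upper bound is Proposition~\ref{prop:upper} and the lower bound is Proposition~\ref{prop:lower}. Note that $\Lambda'(0)=-1/\theta$, in agreement with Section~\ref{sec:as}.

\subsection{The law of the Fourier coefficients}
We need some standard facts from \cite[Sections 1.5, 1.7 and 2.2]{Si}. Let $\varphi_n$ be the orthonormal polynomials of $\gamma$ and $\varphi_n^*(z):=z^n\overline{\varphi_n(1/\bar z)}$. They do not vanish on $\T$, where $|\varphi_n^*|=|\varphi_n|$. The \textbf{Verblunsky coefficients} $\alpha_n$ lie in the open unit disc $\mathbb D$ and are defined by the Szeg\H o recursion
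\begin{equation}\label{eq:szego}
\varphi_{n+1}=\frac{z\varphi_n-\bar\alpha_n\varphi_n^*}{\sqrt{1-|\alpha_n|^2}},\qquad
\varphi_{n+1}^*=\frac{\varphi_n^*-\alpha_nz\varphi_n}{\sqrt{1-|\alpha_n|^2}} .
\end{equation}
Let $T_n=T_n(\bc)$ be the Toeplitz matrix $(c_{j-k})_{0\le j,k\le n}$. The map $\bc\mapsto(c_0,\alpha_0,\dots,\alpha_{N-1})$ is a diffeomorphism from $\{T_N>0\}$ onto $(0,\infty)\times\mathbb D^N$. More precisely, with $\det T_{-1}:=1$,
\begin{equation}\label{eq:jac}
c_{n+1}=\alpha_nE_n+(\text{a function of }c_0,\dots,c_n),\qquad
E_n:=c_0\prod_{k<n}(1-|\alpha_k|^2)=\frac{\det T_n}{\det T_{n-1}}.
\end{equation}

Put $K_n(z,\zeta):=\sum_{k\le n}\varphi_k(z)\overline{\varphi_k(\zeta)}$ and $K_n(z):=K_n(z,z)$. The Christoffel--Darboux formula
\[
(1-z\bar\zeta)K_{N-1}(z,\zeta)=\varphi_N^*(z)\overline{\varphi_N^*(\zeta)}-\varphi_N(z)\overline{\varphi_N(\zeta)}
\]
gives
\begin{equation}\label{eq:CD}
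|z-\zeta|\,|K_{N-1}(z,\zeta)|\le2|\varphi_N(z)|\,|\varphi_N(\zeta)|,\qquad z,\zeta\in\T .
\end{equation}
The \textbf{Christoffel function} of a positive measure $\xi$ is
\[
\lambda_n(\xi,z):=\inf\Big\{\int|f|^2d\xi:\ f\text{ a polynomial},\ \deg f\le n,\ f(z)=1\Big\}.
\]
It satisfies $\lambda_n(\gamma,z)=1/K_n(z)\le|\varphi_n(z)|^{-2}$.

\begin{proposition}\label{prop:law}
The variables $S,\alpha_0,\alpha_1,\dots$ are independent, and each $\alpha_n$ has density $\frac\theta\pi(1-|\alpha|^2)^{\theta-1}$ on $\mathbb D$. The vector $\bc(\gamma)$ has density
\begin{equation}\label{eq:density}
\psi_N(\bc)=\frac{(\theta/\pi)^N}{\Gamma(\theta)}\,e^{-c_0}\,\frac{(\det T_N)^{\theta-1}}{(\det T_{N-1})^{\theta+1}}\,1_{\{T_N>0\}} .
\end{equation}
\end{proposition}
\begin{proof}
We use the following result of \cite[Theorem 1.2 and Proposition 4.2]{KN}. Let $\zeta_1,\dots,\zeta_n\in\T$ have density proportional to $\prod_{j<k}|\zeta_j-\zeta_k|^\beta$, and let $(w_j)$ be an independent Dirichlet vector with all parameters $\beta/2$. Then the Verblunsky coefficients $\alpha_0,\dots,\alpha_{n-2}$ of $\sum_j w_j\delta_{\zeta_j}$ are independent, and $\alpha_k$ has density proportional to $(1-|\alpha|^2)^{\beta(n-k-1)/2-1}$.

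Take $\beta=2\theta/n$ and multiply this measure by an independent copy of $S$. The resulting measure $\gamma_n$ has independent gamma masses of shape $\theta/n$. The density of $(\zeta_j)$ with respect to $m^{\otimes n}$ is at most $n^\theta$. Indeed, $\prod_{j<k}|\zeta_j-\zeta_k|\le n^{n/2}$ by Hadamard's inequality, and the normalizing integral is at least $1$ by Jensen's inequality. Hoeffding's inequality then shows that the empirical measure of $(\zeta_j)$ tends to $m$ in probability. For continuous $f\ge0$ we obtain
\[
\E e^{-\int f\,d\gamma_n}=\E e^{-\frac\theta n\sum_j\log(1+f(\zeta_j))}\longrightarrow e^{-\theta\int\log(1+f)\,dm}=\E e^{-\int f\,d\gamma}.
\]
Thus $\bc(\gamma_n)\to\bc(\gamma)$ in law for each $N$. Since $T_N(\bc(\gamma))>0$ almost surely, the first claim follows by continuity.

The joint density of $(S,\alpha_0,\dots,\alpha_{N-1})$ is therefore $\Gamma(\theta)^{-1}(\theta/\pi)^Ne^{-c_0}E_N^{\theta-1}$. By \eqref{eq:jac}, the map from these variables to $\bc$ has Jacobian $\prod_{n<N}E_n^2=(\det T_{N-1})^2$. This gives \eqref{eq:density}.
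\end{proof}

\begin{corollary}\label{cor:posterior}
Given the data, the jumps $(x_i,z_i)$ have mean measure
\[
\frac{\theta\,(1-xK_N(z))^{\theta-1}}{x\,(1-xK_{N-1}(z))^{\theta+1}}\,1_{\{0<x<1/K_N(z)\}}\,dx\,m(dz).
\]
Consequently $\E[\gamma\mid\bc]=|\varphi_N|^{-2}m$, and $\risk(2)$ is attained by
\[
\E[Q\mid\bc]=\theta\int_\T z^{-q}\int_0^{1/K_N(z)}\frac{x\,(1-xK_N(z))^{\theta-1}}{(1-xK_{N-1}(z))^{\theta+1}}\,dx\,m(dz).
\]
\end{corollary}
\begin{proof}
By the Mecke formula, the conditional mean measure has density $\psi_N(\bc-x\bc(\delta_z))/\psi_N(\bc)$ with respect to $\Pi\otimes m$. In the basis $\varphi_0,\dots,\varphi_n$, the form $f\mapsto|f(z)|^2$ has rank one and trace $K_n(z)$. So subtracting $x\delta_z$ multiplies $\det T_n$ by $1-xK_n(z)$, and it keeps $T_N>0$ exactly when $xK_N(z)<1$. This proves the first formula. After multiplication by $x$, its density is the derivative in $x$ of
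\[
-\frac1{K_N(z)-K_{N-1}(z)}\Big(\frac{1-xK_N(z)}{1-xK_{N-1}(z)}\Big)^\theta .
\]
Its integral in $x$ is therefore $|\varphi_N(z)|^{-2}$.
\end{proof}

We now identify $\Lambda$. Let $\mathsf b_n(z):=z\varphi_n(z)/\varphi_n^*(z)$ and
\begin{equation}\label{eq:walk}
a_n:=\alpha_n\mathsf b_n(1),\qquad X_n:=\frac{1-|a_n|^2}{|1-a_n|^2}.
\end{equation}
The factor $\mathsf b_n(1)$ has modulus one and depends only on $\alpha_0,\dots,\alpha_{n-1}$. So the $a_n$ are independent, distributed as $\alpha_0$, and independent of $S$. By \eqref{eq:szego},
\begin{equation}\label{eq:product}
|\varphi_n(1)|^{-2}=S\,X_0\cdots X_{n-1}.
\end{equation}

\begin{lemma}\label{lem:Lambda}
For $s\in[0,1]$ we have $\E X_0^s=\Lambda(s)$. Hence $\E\lambda_n(\gamma,z)^s\le C\Lambda(s)^n$ for all $n$ and $z\in\T$.
\end{lemma}
\begin{proof}
Expand $(1-a)^{-s}$ in a power series and integrate in polar coordinates. With $(s)_k$ the rising factorial, Gauss's summation formula gives
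\[
\E X_0^s=\theta\sum_{k\ge0}\frac{(s)_k^2}{k!^2}\int_0^1y^k(1-y)^{\theta+s-1}dy=\frac{\theta}{\theta+s}\,{}_2F_1(s,s;\theta+s+1;1)=\Lambda(s).
\]
The second claim follows from \eqref{eq:product} and the rotation invariance of the law of $\gamma$.
\end{proof}

In particular $\Lambda$ is strictly convex on $[0,1]$. Since $\Lambda(s)=\Lambda(1-s)$ and $\Lambda(0)=1$, we have $\Lambda<1$ on $(0,1)$.

\subsection{A key estimation: Two paths with the same coefficients}
Let $\gamma'$ be a conditionally independent copy of $\gamma$ given the data. The two measures share $S$ and $\varphi_0,\dots,\varphi_N$, and the pair $(\gamma/S,\gamma'/S)$ is independent of $S$. Put
\[
U:=\int|\varphi_N|\,d\gamma,\qquad U':=\int|\varphi_N|\,d\gamma' .
\]
By the Cauchy--Schwarz inequality, $U\le\sqrt S$.

\begin{lemma}\label{lem:key}
\begin{enumerate}
\item[(a)] If $|g(z)-g(\zeta)|\le|z-\zeta|$ on $\T$, then $|\int g\,d(\gamma-\gamma')|\le2UU'$.
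\item[(b)] On $\{S\le1\}$ we have $\E[U'\mid\gamma]\le CU\log(e/U)$.
\item[(c)] For every $i$, the number $u_i:=x_i|\varphi_N(z_i)|$ satisfies $u_i^2\le\lambda_{N-1}(\gamma-x_i\delta_{z_i},z_i)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The kernel $K_{N-1}$ integrates to $1$ in either variable against either measure. Hence
\[
\int g\,d(\gamma-\gamma')=\iint\big(g(z)-g(\zeta)\big)K_{N-1}(z,\zeta)\,\gamma(dz)\,\gamma'(d\zeta),
\]
and \eqref{eq:CD} applies.

(b) By Corollary~\ref{cor:posterior}, $\E[U'\mid\gamma]=\int|\varphi_N|^{-1}dm$ and $\int|\varphi_N|^{-2}dm=S\le1$. For $|z|>1$, the polynomial $\zeta\mapsto(\varphi_N(z)-\varphi_N(\zeta))/(z-\zeta)$ is orthogonal to $\varphi_N$. Therefore
\[
\varphi_N(z)\int\frac{\overline{\varphi_N(\zeta)}}{1-\zeta/z}\,\gamma(d\zeta)=\int\frac{|\varphi_N(\zeta)|^2}{1-\zeta/z}\,\gamma(d\zeta),
\]
and the right side has real part at least $1/2$. The integral on the left is the Cauchy transform of a measure of total variation $U$. By Kolmogorov's weak type inequality \cite[Chapter 3]{CMR}, its radial limit exceeds $y$ in modulus on a set of measure at most $CU/y$. Together with Chebyshev's inequality, this gives
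\[
m\big(|\varphi_N|^{-1}>y\big)\le\min\{1,\ CU/y,\ y^{-2}\}.
\]
Integrate the three bounds over $(0,U)$, $(U,1/U)$ and $(1/U,\infty)$, respectively.

(c) Let $\deg f<N$ and $f(z_i)=1$. Orthogonality gives $x_i\varphi_N(z_i)=-\int\varphi_N\bar f\,d(\gamma-x_i\delta_{z_i})$. Apply the Cauchy--Schwarz inequality and minimize over $f$.
\end{proof}

\subsection{The upper bound}
\begin{proposition}\label{prop:upper}
Let $s:=p\wedge\frac13$. The conditional median estimator satisfies $\E|\Qh-Q|^p\le CN^4\Lambda(s)^N$.
\end{proposition}
\begin{proof}
Let $D:=|Q(\gamma)-Q(\gamma')|$. For independent copies $X,X'$ of a real variable with median $\mu$ one has $\PP(|X-\mu|>y)\le2\PP(|X-X'|>y)$. Applied conditionally, this gives $\E|\Qh-Q|^p\le C\,\E D^p$. The ratio $D/S^2$ is at most $2$ and is independent of $S$. Hence
\[
\E D^p\le C\,\E(D/S^2)^s\le C\,\E[D^s;\,S\le1].
\]

Put $\tau:=\Lambda(s)^{N/s}$ and call a jump large if $x_i>\tau$. Then $\log(1/\tau)\le CN$ and $\Pi((\tau,\infty))\le CN$. Let $R$ be the total mass of the other jumps of $\gamma$. Let $d$ be the minimum of $1$ and of the distances $|z_j-z_k|$ between distinct large jumps. Define $R'$ and $d'$ in the same way for $\gamma'$. All sums below run over large jumps. The variables $R$ and $d$ are independent, and $d^{-s}\le1+\sum_{j\ne k}|z_j-z_k|^{-s}$. Jensen's inequality and the Mecke formula give
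\begin{equation}\label{eq:small}
\E R^s\le C\tau^s,\qquad\E d^{-s}\le CN^2,\qquad\PP(d<\tau)\le CN^2\tau .
\end{equation}

Suppose $S\le1$, and consider the kernel
\[
k(z,\zeta):=z^{-q}\Big(1-\frac{|z-\zeta|}{d\wedge d'}\Big)_+ .
\]
It vanishes on pairs of distinct large jumps of $\gamma$, so $|\iint k\,d\gamma\,d\gamma-Q(\gamma)|\le2R$. The same holds for $\gamma'$. In each variable $k$ has Lipschitz constant at most $C/(d\wedge d')$. By Lemma~\ref{lem:key}(a),
\[
D\le C\,UU'\Big(\frac1d+\frac1{d'}\Big)+2R+2R' .
\]
Also $D\le2$. By symmetry and \eqref{eq:small},
\[
\E[D^s;\,S\le1]\le C\,\E\big[(UU'/d)^s;\ S\le1,\ d\ge\tau\big]+CN^2\tau^s .
\]

Now condition on $\gamma$ and use Jensen's inequality and Lemma~\ref{lem:key}(b). This replaces $UU'$ by $CU^2\log(e/U)$, which is at most $CN(U^2+\tau)$. Moreover $U\le\sqrt R+\sum_iu_i$ by the Cauchy--Schwarz inequality, and $2s\le1$. Using \eqref{eq:small} again, we obtain
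\[
\E[D^s;\,S\le1]\le CN^3\tau^s+CN\,\E\sum_iu_i^{2s}\Big(1+\sum_{j\ne k}\frac{1_{\{|z_j-z_k|\ge\tau\}}}{|z_j-z_k|^s}\Big).
\]
It remains to bound the last expectation by $CN^3\Lambda(s)^N$.

Multiplying a test polynomial $f(w)$ by $(w-\zeta)/(z-\zeta)$ shows that
\begin{equation}\label{eq:remove}
\lambda_n(\xi+y\delta_\zeta,z)\le4\,|z-\zeta|^{-2}\,\lambda_{n-1}(\xi,z).
\end{equation}
In each term we bound $u_i^2$ by Lemma~\ref{lem:key}(c), and use \eqref{eq:remove} to remove those of the jumps $j,k$ that differ from $i$. Then we apply the Mecke formula and Lemma~\ref{lem:Lambda}. The terms with one, two and three distinct indices contribute at most $C\Lambda(s)^N$ times, respectively,
\[
N,\qquad N^2\int_{|1-\zeta|\ge\tau}\frac{m(d\zeta)}{|1-\zeta|^{3s}},\qquad
N^3\iint\frac{m(d\zeta)\,m(d\zeta')}{|1-\zeta|^{2s}\,|1-\zeta'|^{2s}\,|\zeta-\zeta'|^{s}} .
\]
Since $3s\le1$, the first integral is at most $CN$. The second is finite by Young's inequality, because $|1-\zeta|^{-2s}\in L^{4/3}(m)$ and $|1-\zeta|^{-s}\in L^2(m)$.
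\end{proof}

\subsection{The lower bound}
Formula \eqref{eq:density} shows that a perturbation of bounded rank is hidden as soon as it is dominated by the Toeplitz form.

\begin{lemma}\label{lem:hide}
Let $\nu$ be a real measure supported on at most four points. Let $G$ be an event determined by the data, on which $S\le1$ and
\[
\Big|\int|f|^2d\nu\Big|\le\frac12\int|f|^2d\gamma\qquad\text{for all polynomials $f$ with }\deg f\le N .
\]
Then $\hid(\nu)\ge C^{-1}\PP(G)$, where $C$ depends only on $\theta$.
\end{lemma}
\begin{proof}
View $G$ as a subset of $\{T_N>0\}$. For $\bc\in G$ and $n\le N$, the matrix $T_n(\bc)^{-1/2}T_n(\bc(\nu))T_n(\bc)^{-1/2}$ has rank at most $4$ and norm at most $1/2$. So adding $\bc(\nu)$ keeps $T_n$ positive definite and multiplies its determinant by a factor in $[1/16,16]$. It changes $c_0$ by at most $1/2$. By \eqref{eq:density}, $\psi_N(\bc+\bc(\nu))\ge C^{-1}\psi_N(\bc)$ on $G$, for some $C\ge1$. Let $\PP_\bc$ be the conditional law of $\gamma$ given the data $\bc$, and take
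\[
\mathsf M:=C^{-1}\int_G\psi_N(\bc)\;\PP_\bc\otimes\PP_{\bc+\bc(\nu)}\,d\bc .
\]
Both marginals are dominated by the law of $\gamma$ and are carried by $\{S\le2\}\subset\Omega_0$.
\end{proof}

For $\epsilon>0$ and a time $t_0$, let $G_\epsilon(t_0)$ be the event that $S\le1$ and
\begin{equation}\label{eq:G}
\Big|\frac{d^j}{dt^j}|f(e^{\imath t})|^2\Big|\le\frac1\epsilon\int|f|^2d\gamma
\quad\text{whenever }\deg f\le N,\ \ 0\le j\le3,\ \ |t-t_0|\le\epsilon^{1/3}.
\end{equation}
It is determined by the data, and its probability $\PP(G_\epsilon)$ does not depend on $t_0$. Lemma~\ref{lem:tilt} in the appendix provides, for each $s\in(0,\frac13]$, a number $\epsilon=\epsilon(N,s)\le1/N$ such that
\begin{equation}\label{eq:tilt}
\epsilon^s\,\PP(G_\epsilon)\ge N^{-C}\Lambda(s)^N .
\end{equation}

\begin{proposition}\label{prop:lower}
For $p\le\frac13$ we have $\risk(p)\ge N^{-C}\Lambda(p)^N$. Moreover, every $N$-estimator satisfies
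\[
\PP\big(|\Qh-Q|\ge1\big)\ge N^{-C}\Lambda(\tfrac13)^N ,
\]
and so $\risk(p)\ge N^{-C}\Lambda(\frac13)^N$ for all $p>0$.
\end{proposition}
\begin{proof}
For the first claim take $s=p$ in \eqref{eq:tilt}, and $u=\epsilon/2$. By \eqref{eq:G} with $j=0$ and Lemma~\ref{lem:hide}, we have $\hid(u\delta_z)\ge C^{-1}\PP(G_\epsilon)$ for all $z$. Lemma~\ref{lem:onejump} gives $\risk(p)\ge C^{-1}\epsilon^p\,\PP(G_\epsilon)$, as required.

For the second claim take $s=1/3$. Writing positions as times modulo $2\pi$, consider the pairs of jumps
\[
\xi_w:=Mw\,\delta_{t_0+d\sqrt{(1-w)/w}}+M(1-w)\,\delta_{t_0-d\sqrt{w/(1-w)}},
\]
with $M\in[20,21]$, $w\in[0.15,0.5]$, $t_0\in[-\pi,\pi)$ and $0<d\le\epsilon^{1/3}/8$. Both masses are at least $3$, and both times are within $3d$ of $t_0$. The moments of order $0$, $1$ and $2$ about $t_0$ are $M$, $0$ and $Md^2$, whatever the value of $w$.

Let $w\in[0.15,0.2]$, $w':=w+0.3$ and $\nu:=\xi_w-\xi_{w'}$. On $G_\epsilon(t_0)$, Taylor's formula gives for $\deg f\le N$
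\[
\Big|\int|f|^2d\nu\Big|\le2\cdot21\cdot\frac{(3d)^3}{6\epsilon}\int|f|^2d\gamma\le\frac12\int|f|^2d\gamma .
\]
Take the measure $\mathsf M$ from the proof of Lemma~\ref{lem:hide}. For $\mathsf M$-almost every pair $(\gamma,\tilde\gamma)$, the measures $\gamma+\xi_w$ and $\tilde\gamma+\xi_{w'}$ have the same data. On the other hand $|Q(\gamma)|\le4$, $|Q(\tilde\gamma)|\le4$, and
\[
|Q(\xi_w)-Q(\xi_{w'})|\ge400\,(0.68-0.505)-Cd\ge60 .
\]
So the estimator errs by at least $1$ on one of the two. Let $H(\xi)$ be the probability that $\gamma\in\Omega_0$ and that the error on $\gamma+\xi$ is at least $1$. We have shown that
\[
H(\xi_w)+H(\xi_{w+0.3})\ge C^{-1}\PP(G_\epsilon).
\]

The map from $(M,w,t_0,d)$ to the two sizes and the two times is injective, with Jacobian $M/\sqrt{w(1-w)}$. Hence $(\Pi\otimes m)^{\otimes2}$ has density at least $C^{-1}$ in these coordinates. We integrate the last inequality and use \eqref{eq:mecke} with $k=2$. Since $d$ ranges over an interval of length $\epsilon^{1/3}/8$, this gives
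\[
\PP(|\Qh-Q|\ge1)\ge C^{-1}\epsilon^{1/3}\,\PP(G_\epsilon),
\]
and \eqref{eq:tilt} concludes the proof.
\end{proof}

\section{Diffusion and jumps of positive index}\label{sec:poly}
We finish with the remaining models of Section~\ref{sec:model}. Put $\beta:=2$ if $\sigma>0$, and $\beta:=Y$ if $\sigma=0$.

\begin{theorem}\label{thm:poly}
Suppose $\beta>0$.
\begin{enumerate}
\item[(a)] For every $r<1/\beta$ there are $N$-estimators with $N^r(\Qh-Q)\to0$ in probability. If $\beta\ge1$, the Bohr convolution has this property: $N^r\mathcal E_N\to0$ in probability.
\item[(b)] For every $r>1/\beta$, and also for $r=1/2$ if $\sigma>0$, all $N$-estimators satisfy $\PP(|\Qh-Q|\ge N^{-r}/16)\ge C^{-1}$ for large $N$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) For $\sigma>0$ use Proposition~\ref{prop:bohr}, noting that the convolution of order $N-|q|$ is an $N$-estimator. Let $\sigma=0$. Then $\int|x|^p\Pi(dx)<\infty$ for $p>Y$. Recall also that $\int|\tilde D_n|^bdm\le C/n$ for fixed $b>1$.

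If $1\le Y<p\le2$, the Burkholder--Davis--Gundy inequality gives, for predictable $f$,
\[
\E\Big|\int f\,dJ\Big|^p\le C\,\E\sum_t|f_t\Delta J_t|^p\le C\,\E\int|f_t|^pdt .
\]
Two applications to \eqref{eq:bohr} give $\E|\mathcal E_N|^p\le C/N$.

If $Y<p\le1$, take an integer $k>1/p$ and $n:=\lfloor(N-|q|)/k\rfloor$. Then
\[
\Qh:=\iint\tilde D_n(t-s)^ke^{-\imath qs}\,\gamma(ds)\,\gamma(dt)
\]
is an $N$-estimator, and its error is a sum over pairs of distinct jumps. Subadditivity of $x\mapsto x^p$ and the Mecke formula give $\E|\Qh-Q|^p\le C\int|\tilde D_n|^{kp}dm\le C/N$. In both cases we choose $p$ with $r<1/p$.

(b) We apply Lemma~\ref{lem:onejump}. Fix $z=e^{\imath t_0}$. If $\sigma>0$, let $u:=N^{-1/2}$ and add to $dW$ the drift $\frac{u(2N+1)}{2\pi\sigma}\tilde D_N(t-t_0)\,dt$. This adds $\bc(u\delta_z)$ to the data. The squared Cameron--Martin norm of the drift is $u^2(2N+1)/(2\pi\sigma^2)\le C$. So Wiener measure and its translate have a common part of mass at least $C^{-1}$, and $\hid(u\delta_z)\ge C^{-1}$.

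If $\sigma=0$, put $a:=N^{-r}$, $u:=a/4$ and $\eta:=(rY-1)/2>0$. On $[a,2a]$ the density of $\Pi$ is at least $C^{-1}a^{-1-Y}$. So the jumps contain a Poisson family, independent of the others, with sizes uniform on $[a,2a]$ and mean number $C^{-1}N^{1+2\eta}$. Let $t_j:=t_0+2\pi j/(2N+1)$ for $0\le j\le2N$. With probability tending to one, each $t_j$ is within $N^{-1-\eta}$ of the time $s_j$ of a jump of this family.

Since $|\tilde D_N'(t)|\le C\min\{N,1/|t|\}$ on $[-\pi,\pi]$, the matrix $A_{ji}:=\tilde D_N(s_i-t_j)$ satisfies
\[
\|A-I\|_{\ell^1\to\ell^1}\le CN^{-\eta}\log N\le\tfrac12 .
\]
Hence $Av=(1,0,\dots,0)$ has a solution with $\|v\|_1\le2$. The functions $\tilde D_N(\cdot-t_j)$ span the trigonometric polynomials of degree at most $N$, so $\bc(\sum_i v_i\delta_{s_i})=\bc(\delta_z)$. Add $uv_i$ to the size of the jump at $s_i$, for each $i$. This translation preserves Lebesgue measure, and with conditional probability at least $1-u\|v\|_1/a\ge1/2$ it keeps all these sizes in $[a,2a]$. Thus $\hid(u\delta_z)\ge\PP(\price\in\Omega_0)/3$.
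\end{proof}

\appendix
\section{Auxiliary estimations}
\begin{lemma}\label{lem:regular}
For $n\in\{N,N+1\}$, a tuple of $n$ independent uniform points of $\T$ fails to be regular with probability at most $CN\exp(-N^{1/3}/C)$.
\end{lemma}
\begin{proof}
For uniform $\zeta$, the variable $\log|1-\zeta|$ has mean zero and finite exponential moments near zero. By Chernoff's bound, a sum of at most $N+1$ independent copies exceeds $N^{2/3}/2$ in modulus with probability at most $2\exp(-N^{1/3}/C)$. Apply this to each $\log|V'(\zeta_i)|$, and to $\log|V|$ at each root of unity of order $8n$. By Bernstein's inequality, $\|V\|$ is at most twice the maximum of $|V|$ over these roots.
\end{proof}

\begin{lemma}\label{lem:tilt}
Let Assumption~\ref{ass:g} hold and let $s\in(0,\frac13]$. For every large $N$ there is $\epsilon\in(0,1/N]$ satisfying \eqref{eq:tilt}.
\end{lemma}
\begin{proof}
With the notation \eqref{eq:walk}, put $Z:=X_0\cdots X_{N-1}$. Let $\mathcal A$ be the event that
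\[
|1-a_j|\ge N^{-9}\quad\text{and}\quad X_i\cdots X_j\le N^9\qquad\text{for all }0\le i\le j<N .
\]

\emph{Step 1: The weight of $\mathcal A$.} Under the probability $\PP_s:=\Lambda(s)^{-N}Z^s\,\PP$, the variables $a_0,\dots,a_{N-1}$ are still independent and identically distributed. Since $s\le s+\frac13\le1-s$, convexity and symmetry give
\[
\E_sX_0^{1/3}=\Lambda(s+\tfrac13)/\Lambda(s)\le1 .
\]
So each product $X_i\cdots X_j$ exceeds $N^9$ with $\PP_s$-probability at most $N^{-3}$. By rotation invariance, $\PP(|1-a_0|<y)\le Cy$. H\"older's inequality and $\E X_0=1$ then give $\PP_s(|1-a_0|<y)\le Cy^{2/3}$. Thus $\PP_s(\mathcal A)\ge1/2$, that is,
\[
\E[Z^s;\mathcal A]\ge\tfrac12\Lambda(s)^N .
\]
The values with $Z^s\le\frac14\Lambda(s)^N$ contribute at most $\frac14\Lambda(s)^N$. As $Z\le N^9$ on $\mathcal A$, the other values lie in $O(N)$ dyadic intervals. Hence there is a number $y\le N^9$ with
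\begin{equation}\label{eq:pigeon}
y^s\,\PP(\mathcal A,\ Z\ge y)\ge\frac{\Lambda(s)^N}{CN}.
\end{equation}

\emph{Step 2: The polynomials near $1$.} We work on $\mathcal A$. Let $w\in\mathbb C$ with $|w-1|\le\varrho:=N^{-22}$. By \eqref{eq:szego},
\[
\mathsf b_{j+1}(w)=w\,\frac{\mathsf b_j(w)-\bar\alpha_j}{1-\alpha_j\mathsf b_j(w)},\qquad
\varphi_{j+1}^*(w)=\frac{1-\alpha_j\mathsf b_j(w)}{\sqrt{1-|\alpha_j|^2}}\,\varphi_j^*(w).
\]
We claim that $\Delta_j:=|\mathsf b_j(w)-\mathsf b_j(1)|\le N^{-11}$ for $j\le N$. We have $\Delta_0\le\varrho$. Suppose the claim holds for $j\le k$, where $k<N$. For these $j$,
\begin{equation}\label{eq:ratio}
\Big|\frac{1-\alpha_j\mathsf b_j(w)}{1-a_j}-1\Big|\le N^{-2},
\end{equation}
and therefore
\[
\Delta_{j+1}\le\varrho+\frac{|w|\,(1-|\alpha_j|^2)\,\Delta_j}{|1-\alpha_j\mathsf b_j(w)|\,|1-a_j|}\le\varrho+\Big(1+\frac1N\Big)X_j\Delta_j .
\]
Iterating, $\Delta_{k+1}\le3(N+1)N^9\varrho\le N^{-11}$. This proves the claim.

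By \eqref{eq:ratio}, $|\varphi_j^*(w)|\le2|\varphi_j(1)|$ for $j\le N$. Since $\varphi_j(w)=\mathsf b_j(w)\varphi_j^*(w)/w$, we get $|\varphi_j(w)|\le3|\varphi_j(1)|$. By \eqref{eq:product}, $|\varphi_j(1)|^2\le N^9/(SZ)$. If in addition $S\in[\frac12,1]$ and $Z\ge y$, it follows that $K_N(w)\le N^{11}/y$. Equivalently,
\[
|f(w)|^2\le\frac{N^{11}}y\int|f|^2d\gamma\qquad\text{for }\deg f\le N,\ \ |w-1|\le\varrho .
\]

\emph{Step 3: Conclusion.} By Cauchy's estimates, on $|t|\le\varrho/2$ the function $|f(e^{\imath t})|^2$ and its first three derivatives are bounded by
\[
C\varrho^{-3}\,\frac{N^{11}}y\int|f|^2d\gamma\le\frac{N^{78}}y\int|f|^2d\gamma .
\]
Take $\epsilon:=N^{-78}y\le N^{-69}$, so that $\epsilon^{1/3}\le\varrho/2$. Then $G_\epsilon(0)$ contains $\mathcal A\cap\{Z\ge y\}\cap\{\frac12\le S\le1\}$. Since $S$ is independent of $(a_j)$, inequality \eqref{eq:pigeon} gives \eqref{eq:tilt}.
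\end{proof}

\end{document}
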